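# When Does Dataset Distillation Become Reconstruction? A Sharp Threshold for the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a dataset by parameter matching and reconstructing it from a trained network are the same optimization problem, run with different numbers $M$ of synthetic images. We determine the budget at which one turns into the other. Consider an infinitely wide ReLU network and $N$ training inputs drawn uniformly from the sphere in $\mathbb R^d$, with $d^{\ell+\epsilon}\le N\le d^{\ell+1-\epsilon}$. We prove that the threshold is $M_*=\sqrt{Nd^\ell}$. For every near-optimal distilled set, the average distance to the training set is $\min\{1,M_*/M\}$, up to polylogarithmic factors in both directions. The law holds for budgets from just above $d^\ell$ to a constant fraction of $N$. Past the threshold, all but about $M_*$ distilled images are matched to distinct training images, essentially those with the largest dual coefficients. When $N\ll d$, copying therefore starts at about $\sqrt N$ images. We place no restriction on the weights, spacing or conditioning of the distilled set.

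## 1 Introduction

A distilled dataset is a small synthetic set that trains a network as the real data would. Since its images are synthetic, it is tempting to release it in place of private data (Dong et al., 2022), although the evidence for doing so is disputed (Carlini et al., 2022a).

Loo et al. (2024) gave a concrete reason for concern. Their attack fits $M$ images to the parameter change of a wide network trained on $N$ images. Zero loss forces recovery of the training set. For $M<N$ the same loss is a distillation objective, which they call RKIP, and in their experiments it produced mostly class averages with an occasional training image. One objective is thus a compression method at small budgets and a privacy attack at large ones.

This leaves two questions: "*At which budget does distillation start to copy?*" and "*Which images does it copy?*" We answer both for high-dimensional random inputs, with the following **contributions**:

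**We locate the copying threshold.** It is $M_*=\sqrt{Nd^\ell}$, the geometric mean of the sample size and the order $d^\ell$ of the number of polynomial features that the samples can determine. We give matching upper and lower bounds on the distance to the training set, on both sides of the threshold (Theorem 1).

**We show that copying is forced, and that it selects outliers.** Past the threshold, keeping the distilled images at average distance $\delta\gg M_*/M$ from the data costs excess loss of about $M\delta$. The copied images have essentially the largest dual coefficients (Theorem 2).

**We determine the second-order term of the optimal loss.** It has order $M_*$, which is polynomially smaller than the leading term (Corollary 8). This term decides the threshold, so an analysis with error $o(N)$ would not detect it.

## 2 Background and Related Works

**Dataset Reconstruction.** Haim et al. (2022) reconstruct training images from stationarity conditions. Loo et al. (2024) prove identifiability at infinite width, using the neural tangent kernel (NTK) of Jacot et al. (2018). Later guarantees treat finite-width random features (Iurada et al., 2025; Tansley et al., 2026) and two-layer networks (Shen et al., 2026). These concern attacks with enough candidates to fit the parameters. With $M<N$ the loss stays large, and identifiability says nothing about its minimizers.

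**Dataset Distillation.** Gradient matching (Zhao et al., 2021) and kernel inducing points (Nguyen et al., 2021) are standard methods. Existing theory bounds the size needed for accurate prediction (Maalouf et al., 2023; Kinoshita et al., 2026). We ask how close an optimal distilled set must be to the data.

**Copying and Averaging.** The closest mathematical work is by Şimşek et al. (2023), who approximate an orthonormal teacher network by a smaller student. For the erf activation, they prove that configurations which copy some neurons and average others are critical points, and they find the best such configuration. We study all global near-minimizers, for a kernel with a cusp and a target that may be highly overcomplete. The Eckart–Young theorem does not extend to tensors in general (see Draisma et al., 2017), and matrix flattenings do not reach the degrees that matter here.

**Techniques.** The decomposition by polynomial degree follows Ghorbani et al. (2021). We also use Maurey's sampling argument (Pisier, 1981), and spectral projectors of the kind used in quantum hypothesis testing.

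## 3 A Sharp Threshold for Copying

Fix an integer $\ell\ge0$ and $\epsilon\in(0,\frac12)$. The inputs $x_1,\dots,x_N$ are independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$, and form the rows of $X$. We assume
$$d^{\ell+\epsilon}\le N\le d^{\ell+1-\epsilon},\qquad\text{and set}\qquad M_*=\sqrt{Nd^\ell}.$$

The kernel is $\kappa(x\cdot z)$, where $\kappa(t)=\sum_pc_pt^p$ is fixed and satisfies
$$c_p\ge c(p+1)^{-3/2}\ \ (p\ge0),\qquad \kappa(1)-\kappa(\cos\theta)\le C|\theta|. \tag{1}$$
This includes the NTK of a fully connected ReLU network of any fixed depth, provided it has biases or at least two hidden layers (Appendix A).

For signed measures, write $\langle\nu,\nu'\rangle_\kappa=\iint\kappa(z\cdot z')\,d\nu\,d\nu'$. For $b\in\mathbb R^N$, write $\mu_b=\sum_ib_i\delta_{x_i}$. Lazy training changes the parameters by $\sum_i\alpha_i\nabla_\theta f(x_i)$, where $\alpha$ is the vector of *dual coefficients*. Put $\mu=\mu_\alpha$.

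A *distilled set* is a list of $M$ images $z_j\in\mathbb S$ with real weights $\beta_j$. We identify it with $\nu=\sum_j\beta_j\delta_{z_j}$. At infinite width, the reconstruction loss, or equivalently the RKIP loss, is
$$\mathcal L(\nu)=\|\mu-\nu\|_\kappa^2 .$$
Let $\mathcal L^*$ be its infimum at budget $M$. Define the excess loss and the total distance to the data by
$$\Delta(\nu)=\mathcal L(\nu)-\mathcal L^*,\qquad D(\nu)=\sum_{j=1}^M\min_i|z_j-x_i| .$$

**Admissible coefficients.** Let $E_M$ be the sum of the $M$ largest $\alpha_i^2$, and fix $a\in(0,1)$. We call $\alpha\in[-1,1]^N$ *admissible* for $M$ if:

- **(A1)** At least $M+aN$ entries satisfy $|\alpha_i|\ge a$.
- **(A2)** Some set $S_0$ of size $M$ has $\|\alpha_{S_0}\|^2\ge E_M-d^{-a}M$ and $|\sum_{i\notin S_0}\alpha_i|\le d^{-a}M+M_*\log d$.

The second condition says that the two signs are balanced. Appendix A verifies both conditions for gradient matching with any balanced binary labels, and for training to convergence on noisy polynomial labels.

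Constants $c,C>0$ depend only on $\kappa,\ell,\epsilon,a$, and $d$ is large. The letter $L$ denotes a factor $\log^Cd$. All three may change from line to line.

**Theorem 1.** *There is a constant $C$ such that, with probability $1-o(1)$ over the inputs, the following holds for all $M\ge d^\ell\log^Cd$ and all admissible $\alpha$ simultaneously. Every distilled set with $\Delta(\nu)\le M_*$ satisfies*
$$\frac1{\log^Cd}\,\min\Big\{1,\frac{M_*}M\Big\}\ \le\ \frac{D(\nu)}M\ \le\ \log^Cd\;\min\Big\{1,\frac{M_*}M\Big\}.$$

The threshold comes from a competition between two uses of an image. The components of $\mu$ of degrees $1,\dots,\ell+1$ can be synthesized from images of total weight about $M_*$. Spreading this weight over $s$ images leaves an error of about $M_*^2/s$. In higher degrees, the best use of an image is to copy a training point, which gains a constant. The marginal gains agree at $s\approx M_*$.

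## 4 Which Datapoints Are Copied?

The upper bound in Theorem 1 follows from a stronger statement, together with the trivial bound $D(\nu)\le2M$.

**Theorem 2.** *With probability $1-o(1)$, the following holds for all $M\ge d^\ell$, all admissible $\alpha$ and every distilled set $\nu$. There is a set $G\subseteq[N]$, and distinct distilled images which we relabel $z_k$ for $k\in G$, such that*
$$(M-|G|)+\sum_{k\in G}|z_k-x_k|\le L\big(M_*+\Delta(\nu)\big),$$
$$\sum_{k\in G}\alpha_k^2\ge E_M-d^{-c}M-L\big(M_*+\Delta(\nu)\big).$$

The second inequality says that $G$ nearly maximizes $\sum_G\alpha_k^2$. In the noisy-label model of Appendix A, $\alpha_i$ is asymptotically proportional to the label noise. So the outliers are copied, as Loo et al. (2024) observed for their attack.

The theorem is uniform in $\alpha$. Deleting the exposed images and distilling again therefore exposes new ones, as long as the new coefficients are admissible. This is a form of the privacy onion effect (Carlini et al., 2022b).

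### 4.1 Splitting the loss by degree

Let $Q_p$ be the Gegenbauer polynomial with $Q_p(1)=1$. Let $n_p$ be the dimension of the spherical harmonics of degree $p$. For fixed $p$,
$$n_p=(1+O(1/d))\frac{d^p}{p!},\qquad Q_p(t)=(1+O(1/d))\,t^p+\sum_{1\le j\le p/2}O(d^{-j})\,t^{p-2j}. \tag{2}$$

Put $P=8(\ell+2)$. Let $P_0=P$ if $\ell\ge1$, and $P_0=1$ if $\ell=0$. Define $k_p=Q_p$ for $p\le P_0$, and $k_p(t)=t^p$ otherwise. After changing $c_0,\dots,c_{P_0}$ by $O(1/d)$, we have $\kappa=\sum_pc_pk_p$.

Write $\|\cdot\|_p$ for the seminorm of the kernel $k_p$, and $K_p$ for its Gram matrix on the inputs. Set
$$h=\sum_{p\ge\ell+2}c_pk_p,\qquad\gamma=h(1),\qquad \mathcal L^\circ(\nu)=c_0\big(\mu(\mathbb S)-\nu(\mathbb S)\big)^2+\|\mu-\nu\|_h^2 .$$
Then $\mathcal L(\nu)=\mathcal L^\circ(\nu)+\sum_{p=1}^{\ell+1}c_p\|\mu-\nu\|_p^2$.

Let $\|u\|_{\rm Lip}$ be the larger of $\sup|u|$ and the Lipschitz constant of $u$. Let $\|\nu\|_*=\sup\{\int u\,d\nu:\|u\|_{\rm Lip}\le1\}$.

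A distilled set may have huge weights that nearly cancel. The next lemma, proved in Appendix B, controls such cancellation.

**Lemma 3.** *Let $\nu$ be a signed measure on a set $Z\subset\mathbb S$ of at most $2N$ points. For every $u:Z\to\mathbb R$,*
$$\Big(\int u\,d\nu\Big)^2\le L\,\|u\|_{\rm Lip}\,\Big(\sum_{z\in Z}|u(z)|\Big)\,\|\nu\|_h^2 .$$

From now on we work on the events of Appendices C and D. They have probability $1-o(1)$ and do not depend on $\alpha$, $M$ or $\nu$. Appendix C proves the following.

**Lemma 4.** *The following hold for all finitely supported signed measures $\nu$.*

*(a) $\|K_p-I\|\le d^{-c}$ for all $p\ge\ell+1$.*

*(b) For each $\omega\in[-1,1]^N$, we can write $\sum_i\omega_ih(x_i\cdot z)=u_\omega(z)+f_\omega(z)$, where*
$$\|u_\omega\|_{\rm Lip}\le C,\qquad u_\omega(x_i)=\gamma\omega_i,\qquad\Big|\int f_\omega\,d\nu\Big|\le d^{-c}\big(\|\nu\|_*+d^{\ell/2}\|\nu\|_h\big).$$

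*(c) $\sum_i\big|\int Q_{\ell+1}(x_i\cdot z)\,d\nu\big|\le L\sqrt{N/d^\ell}\,\|\nu\|_*+CNd^{-(\ell+1)/2}\|\nu\|_{\ell+1}$.*

Suppose $b$ is supported on a set $S$ of size $M\ge d^\ell$. Parts (a) and (b) give $|\langle\mu,\mu_b\rangle_h-\gamma\langle\alpha,b\rangle|\le d^{-c}\sqrt M\|b\|$, and hence
$$\|\mu-\mu_b\|_h^2=\|\mu\|_h^2+\gamma\|\alpha_S-b\|^2-\gamma\|\alpha_S\|^2\pm d^{-c}(M+\|b\|^2). \tag{3}$$

Let $\Pi_G$ be the $h$-orthogonal projection onto the span of $\{\delta_{x_k}:k\in G\}$, and let $\Pi_G^\perp=I-\Pi_G$.

**Lemma 5.** *Let $\nu$ have at most $N$ atoms $z_j$, and let $\nu'=\Pi_G^\perp\nu$. Put $D_G=\sum_j\min_{k\in G}|z_j-x_k|$, where an empty minimum is $2$. Then $\|\nu'\|_*\le L\sqrt{D_G+d^\ell}\,\|\nu'\|_h$.*

*Proof.* Given $\|u\|_{\rm Lip}\le1$, put $\omega_k=u(x_k)$ on $G$ and $\omega_k=0$ elsewhere. Orthogonality gives $\int(u_\omega+f_\omega)\,d\nu'=0$, so
$$\int u\,d\nu'=\int(u-u_\omega/\gamma)\,d\nu'-\gamma^{-1}\int f_\omega\,d\nu'.$$
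The first integrand has Lipschitz norm at most $C$ and vanishes at $x_k$ for $k\in G$. By Lemma 3, its integral is at most $L\sqrt{D_G}\|\nu'\|_h$. Bound the second integral by Lemma 4(b), take the supremum over $u$, and absorb the term $d^{-c}\|\nu'\|_*$. ∎

### 4.2 Rounding and filling

Our main estimate says that every distilled set can be rounded to real images. In high degrees the rounding *improves* the loss, in proportion to the distance moved. Write $J(\nu)=\|\Pi_{[N]}^\perp\nu\|_h^2$.

**Proposition 6 (Rounding).** *Let $\alpha$ be admissible and let $\nu$ be any distilled set. There are sets $G\subseteq S$ with $|S|=M$, distinct distilled images $z_k$ for $k\in G$, a vector $b$ supported on $S$, and a number $\Gamma$, such that:*

*(i) $(M-|G|)+\sum_{k\in G}|z_k-x_k|+J(\nu)\le\Gamma$;*

*(ii) $\|\mu-\mu_b\|_h^2\le\|\mu-\nu\|_h^2-\Gamma/L+d^\ell$;*

*(iii) $|\nu(\mathbb S)-\mu_b(\mathbb S)|\le L\Gamma$.*

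The proof occupies Appendices D and E. The low degrees can then be filled in cheaply, as Appendix F shows.

**Lemma 7 (Filling).** *(a) If $M\ge4M_*$, and $b$ has at most $M$ nonzero entries and $\|b\|^2\le CM$, then $\mathcal L^*\le\mathcal L^\circ(\mu_b)+LM_*$.*

*(b) For every $M\le N$, we have $\mathcal L^*\le\|\mu\|_h^2+L(M_*+|\mu(\mathbb S)|)^2/M$.*

### 4.3 Proof of Theorem 2

Put $\Xi=M_*+\Delta(\nu)$. Let $L_0$ be a large power of $\log d$, chosen below. If $M\le L_0\Xi$, take $G=\emptyset$. Assume from now on that $M>L_0\Xi$.

**A first comparison.** Add the constant $M^{-1}\sum_{i\notin S_0}\alpha_i$ to each entry of $\alpha_{S_0}$. The resulting measure has the same mass as $\mu$. By (A2), (3) and Lemma 7(a),
$$\mathcal L^*\le\|\mu\|_h^2-\gamma E_M+d^{-c}M+LM_*. \tag{4}$$
Apply Proposition 6 to $\nu$. Combining (ii), (3) and (4), and using $\|b\|^2\le2M+2\|\alpha_S-b\|^2$, gives
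$$\Gamma+\|\alpha_S-b\|^2+(E_M-\|\alpha_S\|^2)\le d^{-c}M+L\Xi. \tag{5}$$

**Removing the error $d^{-c}M$.** Choose $t$ so that $b'=b+t\mathbf 1_S$ satisfies $\mu_{b'}(\mathbb S)=\nu(\mathbb S)$. By (iii), $|t|\le L\Gamma/M$. Lemma 4 gives
$$|\langle\mu-\mu_b,\mu_{\mathbf 1_S}\rangle_h|\le C\sqrt M\|\alpha_S-b\|+d^{-c}M .$$
With (5), it follows that
$$\|\mu-\mu_{b'}\|_h^2-\|\mu-\mu_b\|_h^2\le L\Gamma\sqrt{d^{-c}+\Xi/M}.$$
None of these factors $L$ depends on $L_0$. Choose $L_0$ so large that the right side is at most half of the gain in (ii), and that $\|b'\|^2\le CM$. Since the masses agree,
$$\mathcal L^\circ(\mu_{b'})\le\mathcal L^\circ(\nu)-\Gamma/L+d^\ell. \tag{6}$$
Lemma 7(a), applied to $b'$, now yields
$$\Gamma+\|\mu-\nu\|_{\ell+1}^2\le L\Xi. \tag{7}$$
The first claim follows from (i) and (7). The second follows from (5) and $\|\alpha_G\|^2\ge\|\alpha_S\|^2-(M-|G|)$. ∎

## 5 Why Distilled Images Must Move

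We now prove the lower bound in Theorem 1. Fitting degree $\ell+1$ requires moving weight away from the data. This takes either large distances or large weights, and near-optimality rules out large weights.

*Proof of the lower bound.* Let $\Delta(\nu)\le M_*$ and $M'=\min\{M,M_*\}$. We first claim that
$$J(\nu)+\|\mu-\nu\|_{\ell+1}^2\le LM_*^2/M'. \tag{8}$$
If $M>2L_0M_*$, this follows from (7). Otherwise (A2) gives $|\mu(\mathbb S)|\le LM_*$, so Lemma 7(b) gives $\mathcal L(\nu)\le\|\mu\|_h^2+LM_*^2/M'$. Proposition 6 and (3) give $\|\mu-\nu\|_h^2\ge\|\mu\|_h^2-CM+\Gamma/L$. Since $M\le LM_*^2/M'$ in this case, (8) follows.

Now $M_*^2/M'=Nd^\ell/M'$. If the constant $C$ in the theorem is large, the right side of (8) is $o(N)$. The same bounds on $\mathcal L^*$ show that $\|\nu\|_h\le C\sqrt N$.

Write $\Pi_{[N]}\nu=\mu_b$ and $\zeta=\nu-\mu_b$, so that $\|b\|\le C\sqrt N$. We show that
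$$\|\zeta\|_*\ge M_*/L. \tag{9}$$
We may assume $\|\zeta\|_*\le M_*$. At most $M$ inputs have a distilled image within distance $\frac12$. Test $\zeta$ against a signed sum of the tents $(1-2|z-x_i|)_+$ around the other inputs. This shows that their $|b_i|$ sum to at most $2M_*$. By (A1), $\|\alpha-b\|_1\ge a^2N/2$.

We have $\zeta=\mu_{\alpha-b}-(\mu-\nu)$. By Lemma 4(a) and (8), the vector $\big(\int Q_{\ell+1}(x_i\cdot z)\,d\zeta\big)_i$ is within $o(\sqrt N)$ of $\alpha-b$ in Euclidean norm. The same two facts give $\|\zeta\|_{\ell+1}\le C\sqrt N$. Lemma 4(c) then gives
$$a^2N/4\le L\sqrt{N/d^\ell}\,\|\zeta\|_*+CNd^{-\epsilon/2},$$
which proves (9).

Lemma 5 with $G=[N]$ turns (9) into
$$\big(D(\nu)+d^\ell\big)\,J(\nu)\ge M_*^2/L .$$
By (8), $D(\nu)+d^\ell\ge M'/L$. This $L$ does not depend on the constant in the theorem, so $d^\ell$ can be absorbed when that constant is large. ∎

The two halves of the proof also identify the second-order term of the loss.

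**Corollary 8.** *For admissible $\alpha$ and $M\ge M_*\log^Cd$,*
$$M_*/L\ \le\ \mathcal L^*-\min_{|{\rm supp}\,b|\le M}\mathcal L^\circ(\mu_b)\ \le\ LM_* .$$

*Proof.* By (3) and comparison with the vector used for (4), the minimizing $b$ has $\|b\|^2\le CM$. Lemma 7(a) gives the upper bound. For the lower bound, apply (6) to a set with $\Delta(\nu)\le1$, and use $2\Gamma\ge D(\nu)\ge M_*/L$. ∎

In contrast, (A1) and Lemma 4(a) give $\mathcal L(\mu_b)\ge\mathcal L^\circ(\mu_b)+cN$ for every weighted subset of size $M$. Optimal distillation therefore beats every real subset by $cN$, while moving its images a total distance of only about $M_*$.

## 6 Discussion, Limitations, and Conclusion

We showed that parameter-matching distillation becomes reconstruction at the budget $\sqrt{Nd^\ell}$, which is polynomially smaller than $N$. Beyond it, almost every further image is a near-copy of a training point. The distillation experiment of Loo et al. (2024) has $N=500<d$ and $M=20$, close to $\sqrt N$. Natural images are not isotropic, so this agreement is only suggestive.

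Our results concern infinite width, uniform inputs and global near-minimizers. They do not show that gradient descent finds such a minimizer. They also do not cover objectives that match only predictions, or the boundary cases $N\asymp d^\ell$. Finally, distance from the data is not a privacy guarantee. Below the threshold, a distilled image might still combine a class prototype with one training image.

# Appendix

A quantity is *negligible* if it is smaller than every power of $1/d$.

## A Kernels and Labels Covered by the Theorems

**ReLU networks.** The decay $p^{-3/2}$ goes back to Chen & Xu (2021). We check the form we need.

The NTK is a sum of products of the layer correlations $\varrho_l(t)$ and of $\kappa_0(\varrho_l(t))$, where $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$. All these series have nonnegative coefficients. Each $\kappa_0(\varrho_l)$ has a positive constant term, and so does $\kappa$. The second condition in (1) follows from $1-\varrho_l(\cos\theta)\le C\theta^2$ and $1-\kappa_0(\cos\theta)=\theta/\pi$.

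With biases, $\varrho_1(t)=b+(1-b)t$ with $0<b<1$, and $\kappa$ dominates a multiple of $\kappa_0(\varrho_1)$ coefficientwise. The latter has positive coefficients. Its derivative is a multiple of $(1-t)^{-1/2}(1+\lambda t)^{-1/2}$ with $0<\lambda<1$, so its coefficients have order $p^{-3/2}$.

Without biases, two hidden layers supply the factor $t\kappa_0(t)\kappa_0(\varrho_2(t))$. The coefficients of $t\kappa_0(t)$ at even $p\geq2$ have order $p^{-3/2}$, and $\kappa_0(\varrho_2)$ has positive coefficients in degrees $0$ and $1$. This gives (1).

**Gradient matching.** One gradient step from a network with zero output gives $\alpha\propto y$. Let $y\in\{\pm1\}^N$ satisfy $|\sum_iy_i|\le M_*$, with arbitrary dependence on the inputs. Then $y$ is admissible for $M\le(1-a)N$: choose $S_0$ with class sizes differing by at most one.

**Training to convergence.** Here $\alpha=K^{-1}y$, where $K=\sum_pc_pK_p$. Let $y_i=f(x_i)+\xi_i$, with $f$, $\xi$ and $X$ independent. Take $f$ to be a centered Gaussian polynomial with covariance $\sum_{q\le\ell}s_qQ_q$, where $0\le s_q\le C$. Take the $\xi_i$ to be independent, with a fixed bounded symmetric law and $\Pr(\xi_i\ne0)=\pi_0>0$.

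We claim that for any fixed $\pi_1<\pi_0$, with probability $1-o(1)$, a constant multiple of $\alpha$ is admissible for all $M\le\pi_1N$, with a suitable $a$.

By Lemma 4(a), $K=K_{\rm low}+\gamma_0I+O(d^{-c})$, where $K_{\rm low}=\sum_{q\le\ell}c_qK_q$ and $\gamma_0=\sum_{p>\ell}c_p$. By (R4) below, each coordinate vector $e_i$ has a projection of norm at most $d^{-c}$ on the range of $K_{\rm low}$. Hence $|K^{-1}e_i-e_i/\gamma_0|\le d^{-c}$. Substituting $K_{\rm low}=K-\gamma_0I+O(d^{-c})$ then gives $e_i^\top K^{-1}K_{\rm low}K^{-1}e_i\le d^{-c}$.

Given $X$, Hoeffding's inequality and Gaussian tails now yield
$$\max_i|\alpha_i-\xi_i/\gamma_0|\le d^{-c},\qquad\Big|\sum_i\alpha_i\Big|\le C\sqrt{N\log d}.$$
Let $S_0$ index the $M$ largest $|\xi_i|$, with ties broken by index. Their signs are independent, so $|\sum_{S_0}\xi_i|\le C\sqrt{M\log d}$ for all $M$. Conditions (A1) and (A2) follow.

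## B Proof of Lemma 3

The kernel $h$ is strictly positive definite, so we may assume $\|\nu\|_h=1$. Let $\mathcal N(n)$ be the least constant such that
$$\Big|\int u\,d\nu\Big|\le\mathcal N(n)\sqrt{A\Lambda}$$
whenever $0\le u\le A\le\Lambda$, $u$ is $\Lambda$-Lipschitz, and $u$ has at most $n$ nonzero values on $Z$. It is finite because $Z$ is finite. Signed functions obey the same bound with $2\mathcal N(n)$.

Take such a $u$, scaled so that $\Lambda=1$. Put
$$R=\lceil\log^2d\rceil,\qquad r=A/R,\qquad q_0=\lceil r^{-2}\log^2d\rceil,\qquad\theta=e^{-(\log^2d)/8}.$$

**A feature map.** Let $\psi_z=z^{\otimes P}\otimes\big((z,1)/\sqrt2\big)^{\otimes q}$. These unit vectors satisfy
$$|\langle\psi_z,\psi_{z'}\rangle|\le e^{-q|z-z'|^2/4},\qquad|\psi_z-\psi_{z'}|\le\sqrt{P+q}\,|z-z'| .$$
The matrix $T=\int\psi_z\psi_z^\top d\nu$ has $\|T\|_F^2=\sum_j\binom{2q}j4^{-q}\|\nu\|_{2P+j}^2$. Average this over $q_0\le q<2q_0$, using $\sum_n\binom nj2^{-n}=2$ and (1). We find a value of $q$ with $\|T\|_F^2\le C\sqrt{q_0}$, and fix it.

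**Approximating level sets.** For $1\le k\le R$, let $\mathsf P_k$ be the spectral projector of $\sum_{u(z)\ge kr}\psi_z\psi_z^\top$ onto eigenvalues above $\theta$. Its rank is at most $n$. Put $w_k(z)=|\mathsf P_k\psi_z|^2$.

If $u(z)\ge kr$, then $1-w_k(z)\le\theta$. If $u(z)\le(k-1)r$, then $z$ is at distance at least $r$ from the level set, so $w_k(z)\le\theta^{-1}|Z|e^{-qr^2/2}\le\theta$. Thus $w=r\sum_kw_k$ satisfies $|u-w|\le2r$, and
$$\Big|\int w\,d\nu\Big|\le A\sqrt n\,\|T\|_F\le C\sqrt{nA\log^3d}.$$

**The remainder.** We have
$$|w_k(z)-w_k(z')|\le|\psi_z-\psi_{z'}|\,\big(|\mathsf P_k\psi_z|+|\mathsf P_k\psi_{z'}|\big),$$
and the same bound holds with $I-\mathsf P_k$ in place of $\mathsf P_k$. If $|z-z'|\le r$, then for all but two values of $k$ one of these two brackets is at most $2\sqrt\theta$. For $|z-z'|>r$, use $|u-w|\le2r$. It follows that $u-w$ is $C\log d$-Lipschitz.

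On $\{u=0\}$, the function $u-w$ is bounded by $A\theta$ and is $1$-Lipschitz. Extend this restriction to a function $v$ on $Z$ with the same bounds. Then $u-w-v$ has at most $n$ nonzero values, is bounded by $3r$, and is $C\log d$-Lipschitz. Therefore
$$\mathcal N(n)\le C\sqrt{n\log^3d}+C\sqrt{\frac{\log d}R}\;\mathcal N(n)+2\sqrt\theta\,\mathcal N(|Z|).$$
Apply this first with $n=|Z|$, and then with general $n\ge1$. We obtain $\mathcal N(n)\le C\sqrt{n\log^3d}$.

**Layering.** For general $u\ge0$, let $A=\max u$. Split $u$ at the heights $2^{-j}A$, for $1\le j\le\lceil\log_2|Z|\rceil$. In each of these $O(\log d)$ layers, the height times the support size is at most $\sum_zu(z)$. Sum the bounds over the layers, and treat positive and negative parts separately. ∎

## C Random Inputs and Proof of Lemma 4

Put $\eta=\epsilon/(8(\ell+2))$, $\tau=d^{-1/2+\eta}$ and $\tau_0=2\log d/\sqrt d$. For $\ell\ge1$ and $p\ge\ell+2$,
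$$d^\eta\sqrt N\,\tau^{p-1}\le d^{-3\epsilon/8}. \tag{10}$$
Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\tau,\tau]$ and to $0$ outside $[-2\tau,2\tau]$, with $|\chi^{(j)}|\le C\tau^{-j}$ for $j\le2$.

The following facts hold with probability $1-o(1)$.

**(R1)** $|x_i\cdot x_j|\le C\sqrt{\log d/d}$ for $i\ne j$.

**(R2)** For $|z|\le1$ and every $v$, $\sum_{i:|x_i\cdot z|>\tau_0}(x_i\cdot v)^2\le2|v|^2$.

Indeed, with probability $1-2e^{-cd}$, every set of $\lceil d/\log^2d\rceil$ rows of $X$ has squared operator norm at most $2$ (Vershynin, 2010, Theorem 5.65). This forces the index set in (R2) to have fewer elements than that.

**(R3)** Lemma 4(a) holds. Also, the entrywise powers satisfy $\|(XX^\top)^{\circ q}-I\|\le d^{-c}$ for all $q\ge\lfloor(P_0+1)/2\rfloor$.

For $\ell=0$, use $\|XX^\top-I\|\le d^{-c}$ (ibid., Theorem 5.58) and Schur's product inequality. For $\ell\ge1$, the monomials are handled by (R1) and row sums. For the Gegenbauer kernels, Theorem 5.62 of the same reference applies to the independent isotropic vectors of spherical harmonics, and gives
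$$\mathbb E\|K_p-I\|\le C\Big(\log N\cdot\mathbb E\max_i\sum_{j\ne i}Q_p(x_i\cdot x_j)^2\Big)^{1/2}\le L\sqrt{N/d^p}.$$
Markov's inequality completes the argument.

**(R4)** Let $\Phi$ evaluate an orthonormal basis of the harmonics of degree at most $\ell$ at the inputs. Then $\frac N2I\preceq\Phi^\top\Phi\preceq2NI$.

This is the matrix Chernoff bound (Tropp, 2012), since the rows of $\Phi$ are isotropic with squared norm $O(d^\ell)$.

**A uniform bound.** For a smooth function $f$, write $f_\nu(x)=\int f(x\cdot z)\,d\nu$. Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{\|\nu\|_*\le1}\sum_i\big(|f_\nu(x_i)|-\mathbb E|f_\nu(x)|\big)\le C\,\mathbb E\Big\|\sum_i\varepsilon_if(x_i\cdot z)\Big\|_{\rm Lip}. \tag{11}$$
For $f=Q_p$, we have $\mathbb E|f_\nu(x)|\le n_p^{-1/2}\|\nu\|_p$.

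**Proof of (c).** For $\ell=0$, the claim follows from $\|X\|\le2$ and $|\int z\,d\nu|\le\|\nu\|_*$.

For $\ell\ge1$, use (11) with $f=Q_{\ell+1}$. By Bernstein's inequality on great circles, the Lipschitz norm on the right is at most $C$ times a maximum over a net of $C^d$ points. At each net point, the terms with $|x_i\cdot z|>\tau_0$ contribute at most $C$, by (R2). Hoeffding's inequality bounds the expected maximum of the remaining sums by $C\sqrt{dN}\,\tau_0^{\ell+1}\le L\sqrt{N/d^\ell}$. The failure of (R2) contributes negligibly. Markov's inequality, at the cost of a factor $\log d$, finishes the proof.

**Proof of (b).** First let $\ell\ge1$, $\ell+2\le p\le P$ and $f=\chi Q_p$. By (2), $|f|\le C\tau^p$ and $|f'|\le C\tau^{p-1}$. Also $\mathbb E\|X\|\le C\sqrt{N/d}$.

Apply Hoeffding's inequality to the values and directional derivatives in (11), on a net of $e^{Cd\log d}$ points and directions. The right side of (11) is at most $C\sqrt{dN\log d}\,\tau^p$, which is at most $d^{-c}$ by (10).

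Replacing $Q_p$ by $f$ changes $\mathbb E|f_\nu(x)|$ by a negligible multiple of $\|\nu\|_*$. To see this, note that for any $|s|\le1$, the function $z\mapsto\mathbb E_x[s(x)(Q_p-f)(x\cdot z)]$ has Lipschitz norm at most $C\Pr(|x\cdot z|>\tau)$. Finally, $Nn_p^{-1/2}\le Cd^{\ell/2-\epsilon}$. Markov's inequality therefore gives, for all $\nu$,
$$\sum_i\Big|\int(\chi Q_p)(x_i\cdot z)\,d\nu\Big|\le d^{-c}\big(\|\nu\|_*+d^{\ell/2}\|\nu\|_p\big). \tag{12}$$

Now let $f_\omega=\sum_i\omega_i(\chi h)(x_i\cdot z)$ and $u_\omega=\sum_i\omega_i((1-\chi)h)(x_i\cdot z)$. The degrees $p\le P_0$ of $f_\omega$ are covered by (12). The other degrees have total Lipschitz norm at most $CN\tau^P$ if $\ell\ge1$, and at most $C(N\tau^2+\sqrt N\tau)$ if $\ell=0$. Both bounds are at most $d^{-c}$.

By (R1), $u_\omega(x_i)=\gamma\omega_i$. Condition (1) gives $\sum_{p\ge q}c_p\le Cq^{-1/2}$, and hence $|h'(t)|\sqrt{1-t^2}\le C$. So each term of $u_\omega$ is $C$-Lipschitz on $\mathbb S$. By (R2), at most eight terms have $|x_i\cdot z|>\frac12$. For the others, $(1-\chi)h$ is $O(t^2)$, has derivative $O(|t|)$, and vanishes for $|t|\le\tau$. Then (R2) and Cauchy–Schwarz give $\|u_\omega\|_{\rm Lip}\le C$. ∎

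## D A Rank Bound in Every High Degree

Let $\rho=\log^{-C_1}d$ with $C_1\ge2$. No factor $L$ in this appendix depends on $C_1$. We take $C_1$ so large that $L\sqrt\rho\to0$ for each of them.

The *cell* of $x_i$ is the ball of radius $\frac12$ around it. The cells are disjoint by (R1). Given $\nu$, let $G$ consist of the indices $k$ whose cell contains exactly one distilled image $z_k$, counting multiplicity, and for which
$$r_k:=|z_k-x_k|\le\rho,\qquad|\beta_k|\ge a^2/4 .$$
The other $m=M-|G|$ distilled images are called *free*.

Put $U=[N]\setminus G$ and $\alpha'=\alpha_U$. Let $E'$ be the sum of the $m$ largest $\alpha_i^2$ with $i\in U$. Define
$$\nu'=\Pi_G^\perp\nu,\quad Y=\|\nu'\|_h,\quad D_0=\sum_{k\in G}r_k,\quad\Sigma=m+D_0+d^\ell,\quad\mathcal E=d^{-c}\sqrt\Sigma+L\rho\sqrt{D_0}.$$
Lemma 5 gives $\|\nu'\|_*\le L\sqrt\Sigma\,Y$.

We will use the following consequence. Suppose $u$ vanishes on the free images, and $|u(x_k)|\le d^{-c}$ and $|u(z_k)-u(x_k)|\le C\rho r_k$ for $k\in G$. Then
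$$\Big|\int u\,d\nu'\Big|\le C\mathcal EY. \tag{13}$$
Indeed, each pair $\{x_k,z_k\}$ is at distance at least $\frac14$ from all other atoms of $\nu'$. The function equal to $u(x_k)$ on each pair, and to zero on free images, thus has Lipschitz norm $O(d^{-c})$. It is handled by the bound on $\|\nu'\|_*$. The remainder has Lipschitz norm $O(\rho)$ and absolute sum $O(\rho D_0)$, and is handled by Lemma 3.

**Lemma 9.** *Uniformly in $p\ge\ell+2$,*
$$\langle\mu_{\alpha'},\nu'\rangle_p\le\big(\sqrt{E'}+d^{-c}\sqrt\Sigma\big)\|\nu'\|_p+C\mathcal EY .$$

We use the fact that a rank-$m$ projector $\mathsf P$ satisfies $\|\mathsf P\,{\rm diag}(\alpha')\|_F^2=\sum_i\mathsf P_{ii}\alpha_i'^2\le E'$. By homogeneity, we may assume $Y=1$.

### D.1 Degrees $p>P_0$

Write $p=q+q'$ with $q=\lfloor p/2\rfloor$, and let $a_q(z)=((x_i\cdot z)^q)_{i\in U}$. By (R3), the matrix $T=\int a_q(z)a_{q'}(z)^\top d\nu'$ has $\|T\|_F\le(1+d^{-c})\|\nu'\|_p$.

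Let $\Lambda={\rm diag}(\alpha_i)_{i\in U}$, and let $\mathsf P$ project onto the span of the vectors $a_q(z)$ with $z$ free. Then
$$\langle\mu_{\alpha'},\nu'\rangle_p={\rm tr}(\Lambda\mathsf PT)+\int a_{q'}(z)^\top\Lambda(I-\mathsf P)a_q(z)\,d\nu' .$$
The first term is at most $\sqrt{E'}\|T\|_F$. The integrand in the second vanishes on free images.

For $k\in G$, (R3) gives $|a_q(x_k)|\le d^{-c}$. On the segment from $x_k$ to $z_k$, we have $|x_i\cdot z|\le2\rho$ for $i\in U$. The derivative of $a_q$ there is bounded as follows.

- If $\ell=0$, its norm is at most $q(2\rho)^{q-1}\|X\|\le C$.
- If $\ell\ge1$, its squared norm is at most $q^2(2\rho)^{q-2}(2+N\tau^q)\le C$, by (R2).

The same holds for $q'$. Thus (13) applies, and the lemma follows for these degrees.

### D.2 Degrees $\ell+2\le p\le P$, for $\ell\ge1$

Here a balanced flattening can have fewer than $N$ rows. We instead split off one tensor factor. Each free image correlates strongly with few inputs, so the relevant projectors form a small family.

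**A gradient inequality.** Let $\phi$ be the homogeneous harmonic polynomial equal to $\int Q_p(x\c{}dot z)\,d\nu'$ on $\mathbb S$. For $i\in U$, put
$$v_i=\frac1p\nabla\phi(x_i)=\int\big[A(x_i\cdot z)z+B(x_i\cdot z)x_i\big]d\nu',\qquad A=Q_p'/p,\quad B(t)=Q_p(t)-tA(t).$$
Then $\langle\mu_{\alpha'},\nu'\rangle_p=\sum_{i\in U}\alpha_i\,x_i\cdot v_i$.

The coordinates of $\nabla\phi$ are harmonics of degree $p-1\ge\ell+1$. Moreover, $\|\nabla\phi\|_{L^2}^2=p(2p+d-2)\|\nu'\|_p^2/n_p$. So the matrix $V$ with rows $v_i$ satisfies
$$\|V\|_F^2\le\|K_{p-1}\|\,\frac{(2p+d-2)n_{p-1}}{pn_p}\,\|\nu'\|_p^2\le(1+d^{-c})\|\nu'\|_p^2. \tag{14}$$

Split $v_i=v_i^0+v_i^1+v_i^2$ as follows:

- $v_i^0=\int e(x_i,z)\,d\nu'$, where $e(x,z)=\chi(t)[A(t)z+B(t)x]$ and $t=x\cdot z$.
- $v_i^1$ is the integral of $\tilde A(x_i\cdot z)z$ over the free images, where $\tilde A=(1-\chi)A$.
- $v_i^2$ is the rest.

For unit vectors $y_i$, consider the function $\sum_{i\in U}(y_i\cdot z)\tilde A(x_i\cdot z)$. Since $p\ge3$, (2) and (R2) bound its Lipschitz norm by $C$. It vanishes at $x_k$ for $k\in G$. At $z_k$ it is $O(r_k^2)$, because each nonzero term has $|x_i\cdot z_k|\le2|x_i\cdot(z_k-x_k)|$.

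The leading coefficient cancels in $B$. Hence $\sum_i\pm((1-\chi)B)(x_i\cdot z)$ has Lipschitz norm at most $C/(d\tau)$. Together with (13), these facts give
$$\sum_i|v_i^1|\le L\sqrt\Sigma,\qquad\sum_i|v_i^2|\le C\mathcal E. \tag{15}$$

**Discarding large rows.** Let $I\subseteq U$ consist of the indices with $|v_i^1|+|v_i^2|\le d^\eta/\sqrt\Sigma$. At most $Ld^{-\eta}\Sigma$ indices of $U$ lie outside $I$. By (14), they contribute at most $d^{-c}\sqrt\Sigma$ to $\sum_i\alpha_i\,x_i\cdot v_i$. On $I$, (14) and (15) give
$$\|V_I^0\|_F+\|V_I^1\|_F+\|V_I^2\|_F\le Ld^{\eta/2}. \tag{16}$$

**A small family of projectors.** Form the $N\times m$ matrix with entries $\mathbf 1_{i\in I}\tilde A(x_i\cdot z_j)$, for $z_j$ free. By (R2), each column has at most $2\tau^{-2}$ nonzero entries. Round its entries towards zero on a grid of mesh $d^{-C_2}$, with $C_2$ a large constant. Let $\mathsf P$ project onto the column space of the rounded matrix.

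Let $\Lambda$ be ${\rm diag}(\alpha_I)$, rounded in the same way. Rounding $\Lambda$ changes the sum we are estimating by at most $d^{-1}$. Put $R=\mathsf P\Lambda$. Then $\|R\|\le1$, $\|R\|_F^2\le E'$, and the nonzero rows of $R$ lie in $I$.

Round $\Sigma$ up to a power of two, which leaves $O(\log d)$ possible values. For each value, $R$ belongs to a deterministic family $\mathcal R$ of contractions with
$$\log|\mathcal R|\le C\Sigma d^{1-2\eta}\log d .$$
This is because $R$ is determined by at most $2m\tau^{-2}$ rounded entries, their positions, and the entries of $\Lambda$ in their rows.

We claim that, with probability $1-o(1)$, the following hold for all these values of $\Sigma$ and all $R\in\mathcal R$.

**(U1)** $\|RX\|_F\le\|R\|_F+Ld^{-\eta}\sqrt\Sigma$. Also $RX=W_1+W_2$, where the rows of $W_1$ have norm at most $2$ and $\|W_2\|_F\le Ld^{-\eta}\sqrt\Sigma$.

**(U2)** Let $\zeta$ be a measure with $\|\zeta\|_*\le d^\eta\sqrt\Sigma$, and put $e_i=\int e(x_i,z)\,d\zeta$. Suppose $\sum|e_i|^2\le d^{4\eta/3}$, summing over the nonzero rows of $R$. Then $|\sum_{i\ne j}R_{ij}\,x_j\cdot e_i|\le d^{-c}\sqrt\Sigma$.

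*Proof of (U1).* A $1$-Lipschitz function of independent uniform unit vectors exceeds its mean by $s$ with probability at most $e^{-cds^2}$ (Ledoux, 2001, Chapter 5). Apply this to $\|RX\|_F$, whose second moment is $\|R\|_F^2$.

Obtain $W_1$ by clipping the rows of $RX$ to norm $2$. Then $\|W_2\|_F$ is also $1$-Lipschitz in $X$. Its mean is negligible, since each row norm is $1$-Lipschitz with mean at most $1$. A union bound over $\mathcal R$ finishes the proof.

*Proof of (U2).* For a uniformly random subset $H\subseteq[N]$, we have $\sum_{i\ne j}=4\,\mathbb E_H\sum_{i\in H,j\notin H}$. Fix $H$, and relax the constraint on $\sum|e_i|^2$ by keeping only rows in $H$. Condition on $(x_i)_{i\in H}$.

By Jensen's inequality, the expected supremum can only increase if each $x_j$, $j\notin H$, is replaced by $\mathsf g_j/\mathbb E|\mathsf g_j|$, with $\mathsf g_j$ standard Gaussian. For fixed $R$, the supremum over $\zeta$ is then at most $Cd^{\eta-1/2}\sqrt\Sigma\,\|F\|_{\rm Lip}$, where
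$$F(z)=\sum_{i\in H,\,j\notin H}R_{ij}\,\mathsf g_j\cdot e(x_i,z).$$
We have $|e(x,z)|\le C\tau^{p-1}$. Its derivative in $z$ along a unit vector $v$ is at most $C\tau^{p-2}(|x\cdot v|+\tau)$. A net of points and directions therefore gives
$$\mathbb E\|F\|_{\rm Lip}\le C\sqrt{d\log d}\;\tau^{p-2}\big(\|X_H\|+\sqrt N\tau\big).$$

The constraint on $\sum|e_i|^2$ makes the supremum for fixed $R$ a $Cd^{2\eta/3-1/2}$-Lipschitz function of the Gaussians. Maximizing over $\mathcal R$ adds at most $Cd^{2\eta/3-1/2}\sqrt{\log|\mathcal R|}$ to its expectation. By (10), the full supremum has expectation at most $L\sqrt\Sigma\,(d^{-3\epsilon/8}+d^{-\eta/3})$. Markov's inequality and a union bound over $\Sigma$ prove (U2).

**Conclusion.** Decompose
$$\langle\Lambda X,V\rangle=\langle RX,V\rangle+\sum_{s=0}^2\langle(\Lambda-R)X,V^s\rangle .$$

- By (U1) and (14), the first term is at most $(\sqrt{E'}+d^{-c}\sqrt\Sigma)\|\nu'\|_p$.
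- For $s=0$, note that $x\cdot e(x,z)=(\chi Q_p)(x\cdot z)$. So (12) bounds the contribution of the diagonal of $\Lambda-R$. The off-diagonal part is covered by (U2) and (16). The total is at most $d^{-c}\sqrt\Sigma$.
- For $s=1$, we integrate over the free images a function with Lipschitz norm at most $C\sqrt N$. Since $\Lambda-R=({\rm Id}-\mathsf P)\Lambda$, its values there are at most $Nd^{-C_2}$. Extend it by zero to the other atoms. Lemma 3 bounds the integral by $d^{-1}$ when $C_2$ is large.
- For $s=2$, (U1), (15) and (16) give the bound $3\sum_i|v_i^2|+\|W_2\|_F\|V_I^2\|_F\le C\mathcal E$.

This proves Lemma 9. ∎

## E Proof of Proposition 6

Keep the notation of Appendix D. For a kernel $k$, define
$${\rm gain}_k(\zeta)=2\langle\mu_{\alpha'},\zeta\rangle_k-\|\zeta\|_k^2 .$$
If $\Pi_G\zeta=0$, then
$$\|\mu-\Pi_G\nu-\zeta\|_h^2=\|\mu-\Pi_G\nu\|_h^2-{\rm gain}_h(\zeta). \tag{17}$$
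We show that $\nu'$ gains strictly less than $\gamma E'$, whereas $m$ copies gain almost exactly $\gamma E'$.

**A local part of the kernel.** Let
$$g(t)=c'\sum_{q\ge\log^2d}q^{-3/2}\,t^{2P}\Big(\frac{1+t}2\Big)^q,\qquad\gamma_g=g(1)\asymp\frac1{\log d}.$$
By (1) and $\sum_q\binom qj2^{-q}=2$, the kernel $h-g$ has nonnegative coefficients if $c'$ is a small constant. Lemma 9 and Cauchy–Schwarz then give
$${\rm gain}_{h-g}(\nu')\le(\gamma-\gamma_g)E'+C\mathcal EY,\qquad{\rm gain}_h(\nu')\le C\sqrt\Sigma\,Y-Y^2. \tag{18}$$

The function $g_x(z)=g(x\cdot z)$ is nonnegative and $C$-Lipschitz, and it is negligible when $|z-x|\ge\frac14$. Put
$$g_{x|z}=g_x-\frac{g(x\cdot z)}{\gamma_g}\,g_z .$$
This function vanishes at $z$. Its value at $x$ and its squared norm in the reproducing kernel Hilbert space of $g$ are both
$$\gamma_g-\frac{g(x\cdot z)^2}{\gamma_g}\ \ge\ \gamma_g-g(x\cdot z)\ \ge\ c\min\Big\{|x-z|,\frac1{\log d}\Big\}.$$
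The last step keeps only the terms with $q\ge|x-z|^{-2}$.

We use the inequality $\|\zeta\|_g^2\ge2\int w\,d\zeta-\|w\|^2$ with $\zeta=\mu_{\alpha'}-\nu'$ and $w=\sum_iw_i$. Each index is assigned to the first applicable row below. In rows 4 and 5, the cell contains a single image $z$, of weight $\beta$, within $\frac14$ of $x_i$.

| Type | Condition | $w_i$ | Contribution, at least |
|---|---|---|---|
| 1 | $i\in G$ | $-\frac{a^2}4{\rm sign}(\beta_i)\,g_{z_i\mid x_i}$ | $cr_i$ |
| 2 | no image within $\frac14$ of $x_i$ | $\alpha_ig_{x_i}$ | $\gamma_g\alpha_i^2$ |
| 3 | two or more images in the cell | $0$ | $0$ |
| 4 | $\lvert\beta\rvert<a^2/4$ | $\alpha_ig_{x_i}$ | $\gamma_g(\alpha_i^2-a^2/2)$ |
| 5 | $\lvert z-x_i\rvert>\rho$ | $\alpha_ig_{x_i\mid z}$ | $c\rho\alpha_i^2$ |

The last column counts only atoms within $\frac14$ of $x_i$. On all other atoms $w_i$ is negligible, so by Lemma 3 they contribute a negligible multiple of $1+Y$. Inner products between different $w_i$ are negligible too.

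Let $m_j$ count the indices of type $j$, and let $e$ be the sum of $\alpha_i^2$ over types 3 and 5. Up to a negligible error, $\|\mu_{\alpha'}\|_g^2=\gamma_g\|\alpha'\|^2$. Hence, up to a negligible multiple of $1+Y$,
$${\rm gain}_g(\nu')\le(\gamma_g-c\rho)e+c\rho m_3+\tfrac12\gamma_ga^2m_4-cD_0 .$$
Counting free images gives $2m_3+m_4+m_5\le m$. By (A1), the $m$ largest $|\alpha_i|$ in $U$ are at least $a$. Thus $e\le E'-a^2(m_3+m_4)$ and $E'\ge a^2m$. Since $\rho=o(\gamma_g)$, we obtain, with the same error,
$${\rm gain}_g(\nu')\le\gamma_gE'-c(\rho m+D_0). \tag{19}$$

**The gain of $\nu'$.** Put $\Gamma=\Sigma+Y^2$. We claim that
$${\rm gain}_h(\nu')\le\gamma E'-c\rho\Gamma+d^\ell. \tag{20}$$
If $Y^2$ exceeds a large constant multiple of $\Sigma$, this follows from the second bound in (18). Otherwise $\Gamma\le C\Sigma$, and the choice of $\rho$ gives
$$\mathcal EY\le Cd^{-c}\Sigma+L\sqrt\rho\,(D_0+\rho\Sigma)=o(D_0+\rho\Sigma).$$
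Adding (19) to the first bound in (18) proves (20).

**The gain of copies.** Let $S'\subseteq U$ index the $m$ largest $|\alpha_i|$. Put $S=G\cup S'$ and $\nu''=\Pi_G^\perp\mu_{\alpha_{S'}}$. By Lemmas 4(a) and 5,
$$(\gamma-d^{-c})E'\le\|\nu''\|_h^2\le Cm,\qquad\|\nu''\|_*\le L\Sigma .$$
Let $\omega$ be the restriction of $\alpha$ to the complement of $S$. The function $u_\omega$ of Lemma 4(b) vanishes on the support of $\nu''$. Therefore
$${\rm gain}_h(\nu'')=\|\nu''\|_h^2+2\int f_\omega\,d\nu''\ge\gamma E'-d^{-c}\Sigma. \tag{21}$$

Define $b$ by $\mu_b=\Pi_G\nu+\nu''$. Claim (i) holds because $J(\nu)\le Y^2$. Claim (ii) follows from (17), (20) and (21). For (iii), the mass difference is at most $\|\nu'\|_*+\|\nu''\|_*\le L\Gamma$. ∎

## F Proof of Lemma 7

Let $\sigma$ be the uniform probability measure on $\mathbb S$, and let $v\in\mathbb R^N$ satisfy $\|v\|^2\le CN$. We build a measure of total variation at most $LM_*$ that cancels the degrees $1,\dots,\ell+1$ of $\mu_v$.

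**A smooth density.** Put
$$\psi(x)=\sum_{q=1}^{\ell+1}n_q\sum_iv_iQ_q(x_i\cdot x).$$
The measure $\psi\sigma$ agrees with $\mu_v$ on the harmonics of degrees $1,\dots,\ell+1$, and annihilates all other harmonics. By (R3) and (R4),
$$\|\psi\|_{L^2}^2=\sum_qn_q\,v^\top K_qv\le CNd^{\ell+1}.$$
Let $\varphi$ solve the spherical Poisson equation with source $\psi$, so that $\int u\psi\,d\sigma=\int\nabla u\cdot\nabla\varphi\,d\sigma$ for smooth $u$. The spectral gap of the sphere is $d-1$. Hence $\|\nabla\varphi\|_{L^2}\le CM_*$.

**Replacing derivatives by images.** Let $q_0=\lceil\log^2d\rceil$. Videnskii's inequality (Borwein & Erdélyi, 1995, Section 5.1) implies that every trigonometric polynomial $T$ of degree at most $q_0$ satisfies
$$|T'(0)|\le Cq_0\max_{|\theta|\le1/8}|T(\theta)| .$$
By Hahn–Banach, there is a signed measure $\lambda$ on $[-\frac18,\frac18]$, of total variation at most $Cq_0$, with $T'(0)=\int T\,d\lambda$ for all such $T$.

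Let $z(x,\theta)$ be the point at angle $\theta$ from $x$ along the great circle in direction $\nabla\varphi(x)$. Define
$$\Omega=\iint|\nabla\varphi(x)|\,\delta_{z(x,\theta)}\,d\lambda(\theta)\,d\sigma(x).$$
Then $\|\Omega\|_{\rm TV}\le LM_*$, and $\Omega$ agrees with $\psi\sigma$ on polynomials of degree at most $q_0$.

Each $k_p$ has nonnegative Gegenbauer coefficients. Hence $\|\mu_v-\Omega\|_p\le\|\mu_v\|_p$ for $p\le q_0$, and the left side is zero for $1\le p\le\ell+1$.

For $p>q_0$, use $|z(x,\theta)\cdot z(x',\theta')|\le|x\cdot x'|+\frac14$. Since $|x\cdot x'|>\frac14$ has probability at most $e^{-cd}$, Cauchy–Schwarz gives $\|\Omega\|_p^2\le LM_*^2(2^{-q_0}+e^{-cd})$. This is negligible, so
$$\|\mu_v-\Omega\|_\kappa^2\le c_0\,\mu_v(\mathbb S)^2+\|\mu_v\|_h^2+1 .$$
Adding $\mu_v(\mathbb S)\sigma$ to $\Omega$ removes the first term, by the same argument. This increases the total variation by at most $|\mu_v(\mathbb S)|$.

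**Sampling.** Draw $s$ independent images from $|\Omega|/\|\Omega\|_{\rm TV}$, and weight them to obtain an unbiased estimate of $\Omega$. The expected loss increases by at most $\kappa(1)\|\Omega\|_{\rm TV}^2/s$. Taking $v=\alpha$ and $s=M$, with the mass correction, proves (b).

For (a), take $v=\alpha-b$ and $s=\lceil M_*\rceil$, without the mass correction. To make room for the new images, keep a uniformly random $M-s$ of the $M$ entries of $b$, and multiply them by $M/(M-s)$. The random multipliers have mean one and covariance at most $\frac{2s}{M-s}I$. They add at most $\frac{2s}{M-s}\kappa(1)\|b\|^2\le Cs$ to the expected loss. Some outcome therefore uses $M$ images and has loss at most $\mathcal L^\circ(\mu_b)+LM_*$. ∎
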